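# Nearly Logarithmic Hardness of the Dynamic and Discrete Network Flow Problem with Zero-Distance Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the evacuation of $n$ indivisible groups through a dynamic network so as to minimize their total weighted arrival time. Manna, Roy and Suppakitpaisarn proved this problem APX-hard. We ask how far that bound can be raised when edges of distance (transit time) zero are allowed. We show that approximation within a factor $\Omega(\log n/\log\log n)$ is NP-hard, even with one origin, one facility, distances in $\{0,1\}$, and sizes that are powers of two. For such sizes we give a matching $O(\log n/\log\log n)$-approximation. For $q$ distinct sizes, the best ratio is $\Theta(q)$ unless P = NP, and for arbitrary sizes we obtain a polylogarithmic ratio. The algorithms assume that edges incident with facilities have positive distance, as they do in the hard instances.

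## 1 Introduction

Flows on dynamic networks [1, 2] are a standard model for evacuation planning. Each edge has a distance, which is the time needed to cross it, and a capacity, which limits the amount entering it per time step. The minmax objective measures when the last evacuee reaches a facility. The minsum objective adds up all arrival times.

Manna, Roy and Suppakitpaisarn [3] considered evacuees who travel in weighted groups that cannot be separated. They called the resulting problem the minsum problem for discrete and weighted set flow (MS-DWSF). They gave a PTAS for a path with a constant number of nodes, uniform capacities and one facility. For general graphs they proved APX-hardness, with the factor $1+1/123500$. We know of no stronger published lower bound, and of no published approximation guarantee for general graphs.

Related problems do not determine the answer. For static single-sink unsplittable flow, constant factors are achievable when no demand exceeds any capacity [4]. Without this assumption, maximizing the number of routed demands is polynomially hard to approximate [5, 6]. An evacuee, however, may stop on the way. In the half-grid of [6], for example, all demands can cross their rows in one step and their columns in the next.

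Golin, Khodabande and Qin [7] studied quickest flows in which each supply follows one path but may be spread over time. They proved hardness $3/2-\epsilon$ for that problem, and logarithmic hardness when the graph is directed and the flow must be confluent. MS-DWSF has no confluence requirement.

### 1.1 Our Contributions

We allow nonnegative distances, as is usual for flows over time [2]. An edge of distance zero represents a door or a short corridor, which limits throughput but takes much less than a time step to cross. Section 2 proves the following lower bound.

**Theorem 1.1.** *There is a constant $c>0$ such that MS-DWSF with $n$ groups and distances in $\{0,1\}$ is NP-hard to approximate within $c\log n/\log\log n$. For every fixed $q\ge54$, it is NP-hard to approximate within $q/54$ on such instances with $q$ distinct sizes. Both statements hold with one origin, one facility, polynomially bounded numbers, and sizes that are powers of two.*

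Section 3 shows how little room is left for improvement. Call the sizes *separated* if any two distinct sizes differ by a factor of at least two.

**Theorem 1.2.** *Suppose that distances are nonnegative integers and that edges incident with facilities have positive distance. Then MS-DWSF can be approximated in deterministic polynomial time within*

1. *$O(\log n/\log\log n)$, if the sizes are separated;*
2. *$O(q)$, if there are $q$ distinct sizes;*
3. *$O(\log^3(n+|V|+|E|))$, for arbitrary sizes;*
4. *$67$, if the sizes are separated and all distances are positive.*

Parts 1 and 2 match Theorem 1.1 up to constant factors. Part 3 shows that the polynomial hardness of [5, 6] does not extend to MS-DWSF unless P = NP.

The paper [3] takes distances from $\mathbb Z_+$, and its reduction uses unit distances. If zero is excluded from $\mathbb Z_+$, then Theorem 1.1 concerns an extension of that model, and we do not improve the constant for positive integer distances. By part 4, Theorem 1.1 as stated cannot hold for such distances unless P = NP.

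The main obstacle to the lower bound is that capacities in [3] apply to each direction separately. A large group that fills a path leaves the reverse of that path free, so smaller groups can walk around it. Our main gadget, the *valve*, forces the detours of all smaller sizes through the same edges.

The reduction also uses known ideas. Its variable and clause chains follow Even, Itai and Shamir [8], and expanders are a standard tool for gap amplification [9]. Its geometrically growing populations resemble the job frequencies in lower bounds for shop scheduling [10, 11].

### 1.2 Problem Definitions

An instance consists of an undirected graph $(V,E)$, a set $F\subseteq V$ of facilities, and $n$ groups. Each edge $e$ has an integer capacity $C(e)\ge1$ and an integer distance $d(e)\ge0$. Each group $g$ has an origin in $V\setminus F$, a positive integer size $S(g)$, and a positive integer weight $w(g)$.

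A *schedule* gives each group a walk $e_1,\dots,e_k$ from its origin that ends at the first facility it meets. It also gives integer departure times with $t_1\ge0$ and $t_{l+1}\ge t_l+d(e_l)$. The total size entering an edge $e$ in one direction at one time must be at most $C(e)$. The arrival time of the group is $\alpha(g)=t_k+d(e_k)$. We minimize $\sum_g w(g)\alpha(g)$, and denote the optimum by $OPT$.

An edge is *usable* by $g$ if $C(e)\ge S(g)$. We assume that every group has a usable path to a facility. We also assume that edges incident with facilities have positive distance. Thus $\alpha(g)\ge1$, and no hardness can arise from an optimum of zero. Parallel edges are allowed for convenience; Corollary 2.6 removes them from the reduction.

## 2 Hardness of Approximation

We use two published results.

* **Gap 3SAT** [12]. There is a constant $\delta\in(0,1)$ with the following property. Given a 3CNF formula $\theta$ with $N$ clauses, in which each variable occurs at most five times, it is NP-hard to distinguish whether $\theta$ is satisfiable or every assignment falsifies at least $\delta N$ clauses. In the second case we call $\theta$ *far*.
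* **Expanders** [13]. There are constants $d_0,h_0>0$ such that, for every $N$, one can construct in polynomial time a $d_0$-regular graph on $N$ vertices in which every set $A$ of at most $N/2$ vertices has at least $h_0|A|$ outgoing edges.

Fix $\theta$ and an integer $q\ge2$, and put $\gamma=\delta/(2q)$. We identify the clauses with $[N]=\{1,\dots,N\}$.

**Lemma 2.1.** *In polynomial time one can find sets $B(u)\subseteq[N]$, for $u\in[N]$, each of size at most $\Delta=q^{O(1)}$, such that:*

1. *$u\in B(u)$, and $v\in B(u)$ if and only if $u\in B(v)$;*
2. *if $|A|,|A'|\ge\gamma N$, then $B(u)\cap A'\neq\emptyset$ for some $u\in A$.*

*Proof.* Let $r=\lceil\log(1/\gamma)/\log(1+h_0/d_0)\rceil$. Let $B(u)$ be the ball of radius $2r$ around $u$ in the expander, and let $\Delta=(d_0+1)^{2r}$. Adding its neighbors enlarges a set of at most $N/2$ vertices by a factor of at least $1+h_0/d_0$. Hence the radius-$r$ neighborhoods of $A$ and $A'$ both have more than $N/2$ vertices, and they intersect. ∎

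**Groups.** Put $M=43\Delta^2+\lceil1/\gamma\rceil$. For $i=1,\dots,q$, a *team of class $i$* consists of $m_i=(2M)^{q-i}$ groups of size $2^i$. Its total size is $U_i=2^qM^{q-i}$, so
$$\sum_{k>i}U_k\le \frac{U_i}{M-1}\le\gamma U_i. \tag{1}$$
The *population* consists of $N$ teams of each class. A group of class $i$ has *mass* $1/m_i$ and weight $m_1/m_i$. Thus weight is proportional to mass, each team has mass $1$, and the population has mass $qN$.

All edges in the gadgets below have distance zero. A *routing* assigns simple paths to some of the groups, respecting the capacity of each edge in each direction. It describes what can happen within one time step.

**Valve.** For $2\le j\le q$, the *valve of class $j$* is built in the following steps (see Figure 1). For $i<j$ put $p_i=U_i/2^j$. These are integers, and $p_k$ divides $p_i$ whenever $k\ge i$.

1. Create vertices $z(r,k)$ for $1\le r\le p_1$ and $0\le k<j$. Join them in lexicographic order by a path with edges of capacity $2^j$. This path is the *spine*, and this order is its *forward* direction.
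2. Call the vertices with first coordinate $r$ the *period* $r$. Call the spine edges between consecutive periods *joints*.
3. For each $i<j$ and each multiple $x$ of $p_i$ in $[0,p_1]$, create a *hub* $h_i(x)$. Identify all hubs $h_i(0)$ to form the *entrance*, and all hubs $h_i(p_1)$ to form the *exit*.
4. For each $i<j$, each multiple $x$ of $p_i$ in $[0,p_1)$, and each $r$ with $x<r\le x+p_i$, join $h_i(x)$ to $z(r,i-1)$ by $2^{j-i}$ parallel edges of capacity $2^i$. These are the *in-ramps* of class $i$. Join $z(r,i)$ to $h_i(x+p_i)$ in the same way by *out-ramps*.

```
 in-ramps:   class 1    class 2    class 3
                |          |          |
  --joint--- z(r,0) --- z(r,1) --- z(r,2) --- z(r,3) ---joint-->
                           |          |          |
 out-ramps:             class 1    class 2    class 3
```
*Figure 1: One period of a valve of class 4. A group that enters by its own ramp and turns backward meets only ramps too narrow for it until it crosses a joint.*

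**Lemma 2.2.** *Consider routings of groups of classes below $j$ from the entrance to the exit of a valve of class $j$.*

1. *One team of every class $i<j$ can be routed simultaneously.*
2. *Every routing has mass at most $2q$.*
3. *A routing that uses no spine edge in the forward direction has mass at most $2$.*

*Proof.* For part 1, move class $i$ from $h_i(x)$ to $h_i(x+p_i)$ by sending $2^{j-i}$ groups through each of the $p_i$ intervening periods. In period $r$ they use the spine edge from $z(r,i-1)$ to $z(r,i)$. Different classes use different edges.

For part 2, the edges at the entrance that are usable by class $i$ have total capacity at most $(1+\gamma)U_i$, by (1). Each class therefore has mass at most $2$.

For part 3, let $y_i$ be the routed mass of class $i$. Fix $i$ and a multiple $x$ of $p_i$ in $[0,p_1)$. Let $X$ consist of the periods $r\le x$ and all hubs $h_k(x')$ with $x'\le x$. This set contains the entrance but not the exit.

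Since $x$ is a multiple of $p_k$ for all $i\le k<j$, the only edges leaving $X$ that are usable by class $i$ are the in-ramps at the hubs $h_k(x)$ with $k\ge i$, and at most one joint. That joint would have to be crossed forward. By (1), groups of class $i$ with total size at least $(y_i-\gamma)U_i$ therefore take an in-ramp of class $i$ from $h_i(x)$.

Such a group reaches $z(r,i-1)$ for some $r\in(x,x+p_i]$. It cannot move forward, and it cannot return to $h_i(x)$ because its path is simple. All other ramps at $z(r,0),\dots,z(r,i-1)$ have capacity less than $2^i$. It must therefore walk backward to $z(r,0)$ and cross the preceding joint.

For fixed $i$, different values of $x$ give different joints. Class $i$ thus puts a total backward load of at least $(p_1/p_i)(y_i-\gamma)U_i=(y_i-\gamma)U_1$ on the joints. Their total backward capacity is at most $p_12^j=U_1$. Summing over $i$ gives $\sum_i y_i\le1+q\gamma\le2$. ∎

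**Checkpoint.** For $2\le j\le q$, *checkpoint $j$* has terminals $a$ and $b$. A *chain* is a series composition of two-terminal graphs, called its *links*, leading from $a$ to $b$.

1. If $j<q$, join $a$ to $b$ by a *bypass* edge of capacity $N\sum_{k>j}U_k$.
2. For each $v\in[N]$, add a *variable chain* with one link for each variable $x$ occurring in a clause of $B(v)$. The link consists of $2m_j$ parallel edges of capacity $2^j$, called *lanes*. Label half of them $x$ and half $\neg x$.
3. For each $u\in[N]$, add a *clause chain* with one link for each clause in $B(u)$. The link has one parallel *branch* for each literal $\lambda$ of the clause. The branch is a series of new valves of class $j$, joined exit to entrance, with one valve for each lane of the checkpoint labelled $\neg\lambda$.
4. Replace each lane by a path that, read from $a$ to $b$, runs forward through the spines of all its valves, in any order. The new edges before, between and after these spines are *connectors*. They have capacity $2^j$. A lane without valves becomes a single connector.

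There are at most $6\Delta Nm_j$ lanes. Each label appears on at least $m_j$ and at most $5\Delta m_j$ lanes. Hence every branch contains a valve, and there are at most $15\Delta^2Nm_j$ valves. The number of connectors equals the number of lanes plus the number of valves, so it is at most $21\Delta^2Nm_j$.

For a routing from $a$ to $b$, let $f_i\in[0,1]$ be the fraction of the population's class-$i$ groups that it routes.

**Lemma 2.3.** *Checkpoint $j$ has the following properties.*

1. *If $\theta$ is satisfiable, the whole population can be routed from $a$ to $b$. For every $\theta$, the population has usable paths that load each edge to at most twice its capacity.*
2. *If $\theta$ is far, every routing with $f_j\ge3\gamma$ has $\sum_{i<j}f_i\le10$.*

*Proof.* For part 1, take a satisfying assignment. Classes above $j$ use the bypass. Team $v$ of class $j$ uses variable chain $v$, with one group on each lane whose label is true. Team $u$ of each class below $j$ uses clause chain $u$, taking a branch with a true literal in each link. The valves on these branches belong to unused lanes, so Lemma 2.2(1) applies.

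For an arbitrary formula, choose any assignment and any branches. The classes below $j$ then form one routing and the remaining classes form another. Together they load each edge to at most twice its capacity.

For part 2, a group of class $j$ cannot use any ramp. It therefore takes the bypass, or follows one variable chain and traverses one lane of every link forward. Call a lane *busy* if such a group traverses it. The spines of a busy lane are full in the forward direction.

The routed groups of class $j$ have total size at least $3\gamma NU_j$. The bypass carries at most $\gamma NU_j$ of this, and each variable chain carries at most $2U_j$. Hence the set $A$ of variable chains used by class $j$ has at least $\gamma N$ members. By Lemma 2.1, fewer than $\gamma N$ clauses lie outside $\bigcup_{v\in A}B(v)$.

Call a clause *dead* if, for each of its literals $\lambda$, some busy lane is labelled $\neg\lambda$. For every variable that has a busy lane, choose one such lane and make its label true. Set the other variables arbitrarily. Every falsified clause in $\bigcup_{v\in A}B(v)$ is dead. Thus at least $(\delta-\gamma)N\ge\gamma N$ clauses are dead. By Lemma 2.1 again, fewer than $\gamma N$ clause chains contain no dead clause.

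We now bound the routed mass of the classes below $j$. Counting both directions of each connector, the groups that use a connector or the bypass have total size at most
$$42\Delta^2NU_j+NU_j\le MNU_j=NU_{j-1}.$$
Their mass is therefore at most $N$.

Every other routed group of these classes stays in one clause chain. In each link it takes one branch and crosses every valve of that branch from entrance to exit. Each branch of a dead clause contains a valve on a busy lane. By Lemma 2.2, a chain with a dead clause carries mass at most $3\cdot2$ of these groups, and any chain carries at most $3\cdot2q$. The total mass is at most $N+6N+6q\gamma N\le10N$. ∎

A *layer* is the series composition of checkpoints $2,\dots,q$.

**Lemma 2.4.** *If $\theta$ is far, a routing across a layer carries at most a fraction $13/q$ of the population's weight.*

*Proof.* The same groups cross every checkpoint, and their fraction of the weight is $\frac1q\sum_i f_i$. Let $j\ge2$ be the largest index with $f_j\ge3\gamma$, or let $j=1$ if there is none. The classes below $j$ contribute at most $10$ to the sum, by Lemma 2.3. Class $j$ contributes at most $1$, and the classes above $j$ contribute at most $3q\gamma<2$. ∎

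**The Instance.** Put $q$ layers in series, with layer $l$ between vertices $o_{l-1}$ and $o_l$. Place the population at $o_0$. Join $o_q$ to the only facility by an edge of distance $1$ whose capacity is the total size of the population. Let $W$ be the total weight.

**Lemma 2.5.** *If $\theta$ is satisfiable, then $OPT=W$. If $\theta$ is far, then in every schedule at least half of the weight arrives later than $q/27$, so $OPT>qW/54$.*

*Proof.* In the first case, Lemma 2.3 lets all groups cross all layers at time $0$ and arrive at time $1$.

In the second case, put $T=\lfloor q/27\rfloor$, and let $W_T$ be the weight arriving by time $T$. If $T=0$, then $W_T=0$. Otherwise, consider a group that arrives by time $T$. Let $0=\tau_0\le\dots\le\tau_q\le T-1$ be the times of its first visits to $o_0,\dots,o_q$. At least $q-T$ indices $l$ satisfy $\tau_{l-1}=\tau_l$. For each of them, the group's walk contains a simple path across layer $l$ that is traversed entirely at time $\tau_l$.

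For a fixed layer and a fixed time, these paths form a routing. There are $qT$ such pairs, so Lemma 2.4 gives
$$(q-T)W_T\le qT\cdot\frac{13W}{q}=13TW.$$
Since $q-T\ge26T$, we obtain $W_T\le W/2$. ∎

*Proof of Theorem 1.1.* Since $M=q^{O(1)}$, the construction time, the number of groups and all numbers in the instance are at most $(Nq^q)^{O(1)}$. For fixed $q$ this is polynomial, and Lemma 2.5 gives the factor $q/54$. It is also polynomial for $q=\lceil\log N/\log\log N\rceil$. In that case $N\le n\le N^{O(1)}$, so $q=\Omega(\log n/\log\log n)$. ∎

**Corollary 2.6.** *The $\Omega(\log n/\log\log n)$ hardness of Theorem 1.1 persists under any one of the following changes:*

1. *the graph must be simple and bipartite, with maximum degree three;*
2. *the objective is minmax;*
3. *edges are directed, or their capacity is shared by both directions;*
4. *distances are positive rationals, departure times are real, and capacities apply to each interval $[t,t+1)$ with $t$ an integer.*

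*Proof.* For 1, replace each non-facility vertex by a path with one vertex for each incident edge. Give the path edges distance zero and capacity equal to the total size. Then subdivide every edge, keeping distance $1$ only next to the facility. The schedule for a satisfiable formula extends to this graph. Conversely, contracting the added zero-distance edges turns any schedule into one for the original graph.

Statement 2 is contained in Lemma 2.5. For 3, orient the edges as they are traversed in the proof of Lemma 2.3(1). The schedule for a satisfiable formula respects this orientation, and neither change can decrease the optimum.

For 4, replace each zero distance by $1/|E|$. If $\theta$ is satisfiable, all departures take place in $[0,1)$ and all groups arrive before time $2$. Conversely, rounding departure times down turns any schedule into one for the original instance. ∎

## 3 Approximation Algorithms

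We first reduce MS-DWSF to a static problem. A *static instance* consists of a directed graph with $m$ capacitated arcs, a sink $\omega$, and at most $n$ groups. Each group $g$ comes with a unit flow $x^g$ from its origin to $\omega$ on usable arcs, and
$$\sum_g S(g)x^g(e)\le2C(e)\quad\text{for every arc }e.$$
In a *round*, every group moves along a possibly empty path, and these paths together respect the capacities. A *delivery* is a sequence of rounds that brings all groups to $\omega$. Groups may rest at any vertex between rounds.

### 3.1 From Rounds to Schedules

The reduction combines the time-expanded network [1] with the usual grouping of fractional completion times into doubling intervals [14].

**Linear Program.** Let $H=n|V|$. Create a sink $\omega$ and vertices $(v,t)$ for $v\in V$ and $0\le t\le H$. Add the following arcs whenever both endpoints exist.

1. For each edge $e=\{u,v\}$ and each endpoint $u\notin F$, add $(u,t)\to(v,t+d(e))$ with capacity $C(e)$.
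2. For $v\notin F$, add the waiting arc $(v,t)\to(v,t+1)$.
3. For $v\in F$, add $(v,t)\to\omega$.

Arcs of the last two kinds have capacity $\sum_g S(g)$.

Let $D_g\ge1$ be the length of a shortest usable path from the origin of $g$ to a facility. For each group, choose $y_g\in[0,1]$ and a flow $x^g$ of value $1-y_g$ on usable arcs, from its origin at time $0$ to $\omega$. Require $\sum_g S(g)x^g(e)\le C(e)$ on every arc. Let $x^g_t$ be the amount that enters $\omega$ from time $t$, and put
$$a_g=\sum_t t\,x^g_t+\max\{H,D_g\}\,y_g.$$
The program minimizes $\sum_g w(g)a_g$. It has polynomial size, and every feasible solution has $a_g\ge D_g$. Its value $LP$ is at most $OPT$: given a schedule, set $y_g=1$ for the groups arriving after $H$, and use the walks of the others with cycles removed.

**Lemma 3.1.** *Suppose that every static instance on a subgraph of this network, with a subset of the groups, can be delivered in $\rho$ rounds in polynomial time. Then a schedule of cost at most $(8\rho+3)LP$ can be found in polynomial time.*

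*Proof.* Solve the program. Call $g$ *early* if $a_g<H/2$, and *late* otherwise. By Markov's inequality, at least half a unit of an early group's flow enters $\omega$ by time $2a_g$. Keep these flow paths and scale them to one unit.

For $k\ge1$, let batch $k$ contain the early groups with $2^{k-1}\le a_g<2^k$. They form a static instance on the part of the network with times at most $2^{k+1}$. Deliver it in rounds $0,\dots,\rho-1$. If a group uses the time-$t$ copy of an edge $e$ in round $r$, let it enter $e$ at time $\rho t+r$.

This time determines $t$ and $r$, so capacities are respected. If the group's next edge has parameters $t'$ and $r'$, then $t'\ge t+d(e)$ and $r'\ge r$. Hence
$$\rho t'+r'\ge\rho t+r+d(e). \tag{2}$$
Its last edge has $d(e)\ge1$, so it arrives at time $\rho t+r+d(e)\le\rho(t+d(e))\le\rho2^{k+1}$. All departures are strictly earlier than this bound.

Run the batches consecutively. A group in batch $k$ arrives by $\rho2^{k+2}\le8\rho a_g<4\rho H$.

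Starting at time $4\rho H$, send each late group along a shortest usable path. Give the late groups distinct residues modulo $n$, and let each enter edges only at times with its own residue. No two of them conflict, and each waits at most $n|V|=H$ in total. A late group thus arrives by $4\rho H+H+D_g\le(8\rho+3)a_g$. ∎

We also need the integer decomposition property of flows (see [15]).

**Lemma 3.2.** *Suppose that one group stands at the start of each of several paths, and that $f(e)$ of the paths contain arc $e$. For any integer $K\ge1$, the groups can be moved to the ends of the paths, in some order, in $K$ steps. In each step they move along paths, and at most $\lceil f(e)/K\rceil$ of them use $e$.*

*Proof.* Add a new vertex with an arc to the start of each path and an arc from its end. Then $f$ extends to an integral circulation. Round $f/K$ to an integral circulation $f'$ with $\lfloor f/K\rfloor\le f'\le\lceil f/K\rceil$. We have $0\le f-f'\le(K-1)\lceil f/K\rceil$. By induction, $f$ is a sum of $K$ nonnegative integral circulations, each at most $\lceil f/K\rceil$. Decompose each into cycles. The cycles through the new vertex give the moves of one step. ∎

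### 3.2 Few Sizes and Separated Sizes

We begin by rounding each size separately, as is standard for single-source unsplittable flow [16].

**Lemma 3.3.** *In a static instance one can find usable paths $P_g$ to $\omega$ such that at most $4\lfloor C(e)/s\rfloor$ groups of size $s$ use any arc $e$. If the sizes are separated, the total size on $e$ is at most $4C(e)$.*

*Proof.* Let $f_s$ be the sum of the flows of the groups of size $s$. Its supplies are integral, so there is an integral flow with the same supplies that is at most $\lceil f_s\rceil$. Decompose it into paths. If $s>C(e)$, then $f_s(e)=0$. Otherwise, $f_s(e)\le2C(e)/s\le4\lfloor C(e)/s\rfloor$.

For separated sizes, the distinct sizes not exceeding $C(e)$ sum to less than $2C(e)$. Hence $\sum_s s\lceil f_s(e)\rceil\le4C(e)$. ∎

By Lemma 3.2 with $K=4$, an instance with $q$ sizes can be delivered in $4q$ rounds, one size after another.

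To improve on this, we let a small group stop where it meets the path of a larger group and later follow that path. We choose these meetings by deferred acceptance [17], which has been used before to reroute disjoint paths [18]. Here the preferences are given by ranks that the process itself generates.

**Tokens and Ranks.** Fix an integer $Q\ge4$. The *list* of $g$ contains the strictly larger groups $h$ for which $P_h$ shares an arc with $P_g$. It is ordered by the first shared arc along $P_g$, with ties broken arbitrarily. Initially every group has rank $0$ and releases a token of level $0$. Apply the following rules until neither is applicable.

1. A token of $g$ that is neither held nor retired goes to the next group on the list of $g$. If it has exhausted the list, it retires. A group holds the tokens that come to it, but on receiving a $(Q+1)$-st token it rejects one of lowest level.
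2. If a group $h$ holds $Q$ tokens, all of level at least its rank, increase its rank by one. It then releases a new token whose level is the new rank. Its older tokens remain in the process.

Once a group holds $Q$ tokens of level at least $r$, this stays true.

**Lemma 3.4.** *No rank exceeds $\log n/\log(Q/2)$, and the process ends in polynomial time.*

*Proof.* Let $n_r$ be the number of groups of rank at least $r$. It is also the number of tokens of level $r$. We show that $n_{r+1}\le(2/Q)n_r$ holds at all times, for all $r$.

This is true initially. Consider a promotion to rank $r+1$. Every group of rank at least $r+1$, including the one being promoted, holds $Q$ tokens of level at least $r$. By the invariant and $Q\ge4$, the number of such tokens before the promotion is $\sum_{k\ge r}n_k\le2n_r$. Thus the new value of $n_{r+1}$ is at most $2n_r/Q$. The other inequalities remain valid.

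It follows that $n_r\le(2/Q)^rn$. This bounds the ranks and shows that there are at most $2n$ tokens. Each token visits each group at most once. ∎

**Lemma 3.5.** *A static instance with separated sizes can be delivered in $O(\log n/\log\log n)$ rounds in polynomial time.*

*Proof.* Run the process, and consider the last token released by each group $g$. If it is held by $h$, call $h$ the *host* of $g$. The *prefix* of $g$ is then the part of $P_g$ before the first arc shared with $P_h$. If the token has retired, the prefix is all of $P_g$.

Suppose that the prefix of $g$ shares an arc with the path of a larger group $h$. Then $h$ rejected the last token of $g$. Hence $h$ holds $Q$ tokens of level at least the rank of $g$. Since rule 2 no longer applies, $h$ has higher rank than $g$. Consequently, groups of equal rank and different sizes have arc-disjoint prefixes.

For each rank, apply Lemma 3.2 with $K=4$ to the prefixes of each size. These moves respect the capacities by Lemma 3.3, and different sizes can move simultaneously. The lemma may permute groups of equal size; we let them exchange roles. All prefixes are thus completed in at most $4(1+\log n/\log(Q/2))$ rounds.

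Every group with a host now has a continuation along its host's path. Each host has at most $Q$ guests, each of at most half its size. The continuations therefore put total size at most $2QC(e)$ on an arc $e$, and each group whose continuation uses $e$ has size at most $C(e)/2$.

List the distinct sizes in increasing order and color them alternately with two colors. For one color at a time, apply Lemma 3.2 with $K=6Q$ to each size, and move all sizes of that color simultaneously. These sizes differ by factors of at least four, so the load on $e$ in a round is at most
$$\frac{2QC(e)}{6Q}+\frac{C(e)}2\left(1+\frac14+\frac1{16}+\cdots\right)=C(e).$$
This takes $12Q$ further rounds. Choose $Q=\max\{4,\lceil\log n/\log\log n\rceil\}$, where we may assume $n\ge16$. ∎

### 3.3 Arbitrary Sizes

When sizes are close together, one change of path no longer makes a group small relative to the arcs it uses. We allow logarithmically many changes instead. We use the following form of derandomized rounding [19].

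**Lemma 3.6.** *Let $X_1,X_2,\dots$ be finitely many independent random vectors in $[0,1]^k$ with explicitly given distributions. Suppose that each coordinate of their sum has expectation at most $\mu$. In polynomial time one can choose outcomes for which each coordinate of the sum is at most $2\mu+\log_2k$.*

*Proof.* The quantity $\sum_{c=1}^k\prod_i(1+X_{i,c})$ has expectation at most $k\exp(\mu)$. Fix the vectors one at a time without increasing its conditional expectation. The claim follows from $2^x\le1+x$ for $x\in[0,1]$. ∎

**Copies and Blocks.** Make $\kappa=\lceil\log_2(m+3)\rceil$ copies of every group. Let each copy draw a path from a path decomposition of its group's flow. Apply Lemma 3.6 with one coordinate for each arc $e$, to which a path through $e$ contributes $S(g)/C(e)$. This gives usable paths for all copies, with total size at most $5\kappa C(e)$ on every arc.

Number the copies $0,\dots,n'-1$ in nondecreasing order of size. Write $P_g$ for the path of copy $g$, and put $L=\lceil\log_2n'\rceil$. An *$\ell$-block* is a maximal set of copies with the same value of $\lfloor g/2^\ell\rfloor$. For $g\le h$, let $\operatorname{lev}(g,h)\in\{0,\dots,L\}$ be the least $\ell$ for which $g$ and $h$ lie in the same $\ell$-block.

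**Itineraries.** A path is *full* once it has been boarded $2L$ times. Process the copies $g$ in increasing order.

1. If $P_g$ is full, skip $g$. Otherwise $g$ starts on $P_g$; this does not count as boarding.
2. Suppose that $g$ is about to traverse an arc $e$ on $P_h$. If a non-full path $P_{h'}$ contains $e$, with $h'>g$ and $\operatorname{lev}(g,h')>\operatorname{lev}(g,h)$, then $g$ boards $P_{h'}$ at the tail of $e$. Otherwise it traverses $e$.
3. Repeat step 2 until $g$ reaches $\omega$.

The *$\ell$-leg* of $g$ is the possibly empty part of its itinerary spent on a path $P_h$ with $\operatorname{lev}(g,h)=\ell$. The legs occur in increasing order of $\ell$.

**Lemma 3.7.** *At least half of the copies receive itineraries. For every $\ell$, copies in different $\ell$-blocks have arc-disjoint $\ell$-legs.*

*Proof.* Each copy boards at most $L$ paths, so at most $n'/2$ paths become full.

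Suppose that $g<g'$ lie in different $\ell$-blocks and that both $\ell$-legs contain $e$. Let $P_{h'}$ be the path that $g'$ uses on $e$. Then $h'$ lies in the $\ell$-block of $g'$, so $h'>g$ and $\operatorname{lev}(g,h')>\ell$. Since $g$ traversed $e$ on its $\ell$-leg, $P_{h'}$ was already full. But $g'$ is processed after $g$, so it could neither start on this path nor board it. This is a contradiction. ∎

**Lemma 3.8.** *Every static instance can be delivered in $O(\log^3(n+m))$ rounds in polynomial time.*

*Proof.* It suffices to deliver a third of the groups in $O(\log^2(n+m))$ rounds and repeat with the others. By Lemma 3.7, at least a third of the groups have $\kappa/4$ or more copies with itineraries. For each of these groups, choose one such copy uniformly at random.

Fix $\ell\ge1$ and an arc $e$ contained in some $\ell$-leg. All $\ell$-legs through $e$ belong to one $\ell$-block. Their copies lie in its lower half, and the paths they use belong to its upper half. Let $\sigma$ be the smallest size in the upper half. Then $\sigma\le C(e)$, and all sizes in the lower half are at most $\sigma$. At most $5\kappa C(e)/\sigma$ paths of the upper half contain $e$, so at most $10L\kappa C(e)/\sigma$ of the $\ell$-legs do.

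Apply Lemma 3.6 with one coordinate for each such pair $(\ell,e)$. A chosen copy contributes $\sigma/C(e)$ if its $\ell$-leg contains $e$. Each copy is chosen with probability at most $4/\kappa$, so each expectation is at most $40L$. Put $K=2\lceil80L+\log_2(Lm)\rceil$. We obtain a choice in which the number of chosen $\ell$-legs through $e$ is at most
$$\frac K2\cdot\frac{C(e)}\sigma\le K\left\lfloor\frac{C(e)}\sigma\right\rfloor.$$

Now execute the chosen legs in phases $\ell=0,\dots,L$. The $0$-legs are arc-disjoint and take one round. For $\ell\ge1$, apply Lemma 3.2 with $K$ steps to each $\ell$-block, moving all blocks simultaneously. A group that ends at the endpoint of another leg takes over the corresponding itinerary.

Exchanges before phase $\ell$ stay within $(\ell-1)$-blocks. Hence the groups that move in phase $\ell$ still come from the lower half of their block and have size at most $\sigma$. At most $\lfloor C(e)/\sigma\rfloor$ of them use $e$ in a step, so every step is a valid round. In total we use $1+LK=O(\log^2(n+m))$ rounds. ∎

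*Proof of Theorem 1.2.* Parts 1, 2 and 3 follow from Lemma 3.1 together with Lemma 3.5, the bound of $4q$ rounds, and Lemma 3.8, respectively.

For part 4, take the paths of Lemma 3.3 for each batch. On each arc, First Fit divides the groups into at most eight sets of total size at most $C(e)$. In the proof of Lemma 3.1, use $\rho=8$ and let $r\in\{0,\dots,7\}$ be the index of the group's set on that arc. These indices need not increase along a path. However, (2) still holds, because $d(e)\ge1$ implies $\rho d(e)\ge r+d(e)$. The ratio is $8\cdot8+3=67$. ∎

The same instances give a bound that needs no complexity assumption.

**Corollary 3.9.** *With zero distances allowed and sizes that are powers of two, the worst-case ratio $OPT/LP$ over instances with at most $n$ groups is $\Theta(\log n/\log\log n)$.*

*Proof.* The upper bound follows from Lemmas 3.1 and 3.5. For the lower bound, fix a far formula and let $q$ grow. The instance of Section 2 has $q^{O(q)}$ groups and $OPT>qW/54$. Along the paths of Lemma 2.3(1), send half of each group at time $0$ and half at time $1$. This shows that $LP\le3W/2$. ∎

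## 4 Concluding Remarks

When zero distances are allowed, MS-DWSF has no constant-factor approximation unless P = NP, even with one origin and one facility. We have determined the best ratio up to constant factors for separated sizes, and also as a function of the number of sizes. The hard instances have usable paths that overload no edge by more than a factor of two, so their difficulty lies in deciding when the groups move.

For arbitrary sizes, a gap remains between $\Omega(\log n/\log\log n)$ and $O(\log^3(n+|V|+|E|))$. Our minsum reduction also relies on unequal weights, so it does not settle the unit-weight case.
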